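# A Short Convergence Proof for Decentralized Robust V-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust V-learning is a decentralized method for learning correlated equilibria of Markov games with uncertain transitions. Ma, Chen, Zou and Zhou (2023) analyzed it through optimistic and pessimistic value tables, two nested recursions and a Toeplitz linear system. In this work, we derive both of their convergence theorems from two short lemmas and one scalar recursion. The key observation is that the uncertainty diameter places all admissible transition kernels just above a single action-independent matrix. Optimism is then unnecessary, and the exploration bonus may be zero. Moreover, the factor $1/(p_{\min}-DH)$ in their second theorem improves to $1/p_{\min}$. We also make three points in the original statements precise, and show by examples that the literal readings are false.

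**Keywords:** robust Markov games, V-learning, correlated equilibrium, Bellman residual

## 1 Introduction

In a robust Markov game, each player evaluates a policy by its worst return over a set of transition models. Ma et al. (2023) introduced robust correlated equilibria (CE) for these games and adapted the V-learning algorithm of Jin et al. (2021) to learn them. Their main result has two parts. Their Theorem 12 gives the episode complexity $\widetilde{\mathcal O}(SA^2H^5\epsilon^{-2})$ when the uncertainty diameter $D$ is at most $\epsilon/(SH^2)$. Their Theorem 13 allows $D<p_{\min}/H$ at the cost of a factor $p_{\min}^{-2}$, where $p_{\min}$ is the smallest state-visitation probability.

Their proof follows the optimistic analysis of V-learning and takes nine supporting lemmas, besides an imported bandit guarantee. However, the diameter $D$ compares kernels belonging to *different actions*. When it is small, the players can hardly steer the state, so there is little for optimism to do. This suggests **the goal of this work**: to prove both theorems directly from this weak dependence on the actions.

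### 1.1 Our Contributions

- We prove both theorems from one recursion, eq. (9). Given the bandit guarantee that the original proof also uses, the complete argument is in Appendices A–D. It uses none of the nine lemmas. Appendix E proves the bandit guarantee as well.
- We obtain slightly more. The bonus may be zero, the bias $5DSH^2$ becomes $4DSH^2$, and the second bound no longer diverges as $D$ approaches $p_{\min}/H$.
- We clarify the roles of the initial state, the bandit tuning and the adversary's information. Proposition 5 shows that each clarification is needed. It plays no part in the proofs of the theorems.

### 1.2 Related Work

**Robust Markov games:** The closest work is Ma et al. (2023), and we know of no other proof of their theorems. We keep their idea of charging model uncertainty to $D$ times an $\ell_1$ error and controlling that error through $p_{\min}$. Later guarantees concern other algorithms, with a generative model (Shi et al., 2024; Wang, 2026) or with online interaction (Farhat et al., 2026).

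**Learning without optimism:** Bonuses are known to be unnecessary when the unknown dynamics are exogenous (Liang et al., 2026; Maran et al., 2026). Propagating Bellman residuals is standard in approximate dynamic programming (Munos, 2007), and our common lower bound on the kernels is a Doeblin-type minorization. The learning rates and the exchange of sums in Lemma 7 come from Jin et al. (2018). The stepwise bound on a deviating player follows Jin et al. (2021).

**Adversaries and bandits:** Robust dynamic programming goes back to Iyengar (2005) and Nilim and El Ghaoui (2005). Wang et al. (2023) study how its validity depends on the adversary's information. Appendix E combines the reduction of Blum and Mansour (2007) with the analysis of Neu (2015), as Jin et al. (2021) do. The cost of tuning a bandit without knowing the confidence level was identified by Gerchinovitz and Lattimore (2016).

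## 2 Preliminaries of Markov Games with Model Uncertainty

There are $m$ players, $H$ steps and $S$ states. Player $j$ has $A_j\le A$ actions and receives $r_h^{(j)}(s,a)\in[0,1]$ under the joint action $a$. The next state is drawn from a member of a nonempty set $\mathcal P_h(s,a)$ of distributions. We write
$$\sigma_{h,s,a}(f):=\inf_{P\in\mathcal P_h(s,a)}\langle P,f\rangle .$$
Inequalities and absolute values of vectors are entrywise.

A joint policy $\pi$ recommends joint actions, possibly using hidden random draws. A *modification* $\phi$ of player $j$ replaces that player's recommendation by a random action. This action may depend on the recommendation, the current state, and the earlier states and actions. The resulting policy is $\phi\circ\pi$.

**Definition 1 (Robust value and gap)** *A static adversary fixes a member of each $\mathcal P_h(s,a)$ in advance. An adaptive adversary chooses a member of $\mathcal P_h(s_h,a_h)$ after seeing everything so far, including the policy's draws. For either class, $\boldsymbol V^{(j)}_\pi(s)$ is the infimum over the class of player $j$'s expected return from the initial state $s$, and*
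$$\mathrm{Gap}^{(j)}_\pi(s):=\sup_\phi \boldsymbol V^{(j)}_{\phi\circ\pi}(s)-\boldsymbol V^{(j)}_{\pi}(s).$$

A robust CE is a policy whose gaps all vanish.

## 3 Decentralized Robust V-Learning

### 3.1 Algorithm Design

Fix the number of episodes $K$ and $\delta\in(0,1/2]$, and put $\iota:=\ln(mKHSA^2/\delta)$. The players have an estimator $\widehat\sigma$ with $|\widehat\sigma-\sigma|\le\mathfrak e$. The bandit routine needs losses in $[0,1]$, so estimates are taken in $[0,H-1]$. Projecting onto this interval never increases their error. Let
$$\alpha_t=\frac{H+1}{H+t},\qquad \alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l),\qquad 0\le\beta^{(j)}_t\le cA_j\sqrt{H^3\iota/t}+\mathfrak e ,$$
where $c>0$ is an absolute constant. Ma et al. (2023) set the bonus $\beta^{(j)}_t$ equal to this upper bound. We use the elementary facts (Jin et al., 2018, Lemma 4.1)
$$\sum_{i\le t}\alpha_t^i=1,\qquad \alpha_t^i\le\frac{2H}t,\qquad \sum_{i\le t}\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad \sum_{t\ge i}\alpha_t^i=1+\frac1H. \tag{1}$$

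**Algorithm 1 (training, player $j$).** Start with $\widetilde V_h=V_h=H+1-h$ for $h\le H+1$, and with one bandit routine for each pair $(h,s)$. On the $t$-th visit to $(h,s)$:

1. Draw an action from that routine, independently of the other players. Let $a$ be the joint action.
2. Form the target $Y=r^{(j)}_h(s,a)+\widehat\sigma_{h,s,a}(V_{h+1})$, and give the routine the loss $1-Y/H$.
3. Set $\widetilde V_h(s)\leftarrow(1-\alpha_t)\widetilde V_h(s)+\alpha_t(Y+\beta^{(j)}_t)$ and $V_h(s)\leftarrow\min\{H+1-h,\widetilde V_h(s)\}$.

Each initial state is drawn independently of the past. Training transitions may be chosen from the uncertainty sets in any history-dependent way. We write $s_{k,h}$ for the states of episode $k$, and $V_{k,h},\pi_{k,h}$ for the tables and joint policy at its start.

**Algorithm 2 (output policy $\hat\pi$).** Draw an index $k$ uniformly from $[K]$. At step $h$ in state $s$:

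1. Let $k_1<\dots<k_t$ be the episodes before $k$ that visited $(h,s)$.
2. Draw $k'=k_i$ with probability $\alpha_t^i$. If $t=0$, let $k'=k$.
3. Recommend $a\sim\pi_{k',h}(\cdot|s)$, and continue with the index $k'$.

In round $i$, a bandit routine on $B$ arms draws $b_i\sim\theta_i$ and observes $\tilde\ell_i\in[0,1]$. Put $\ell_i(b):=\mathbb E[\tilde\ell_i\mid\text{past},b_i=b]$ and
$$\mathrm{Reg}_t:=\max_{\psi:[B]\to[B]}\sum_{i\le t}\alpha_t^i\sum_b\theta_i(b)\big(\ell_i(b)-\ell_i(\psi(b))\big).$$
We may use any routine such that, for each $t$,
$$\mathrm{Reg}_t=\mathcal O\big(B\sqrt{H\iota/t}\big)\quad\text{with probability at least }1-2B^2e^{-\iota}. \tag{2}$$
This is the guarantee that Ma et al. (2023) import from Jin et al. (2021). Appendix E proves it for their routine with step sizes $\sqrt{H\iota/t}$.

### 3.2 Convergence and Complexity Analysis

**Definition 2** *The uncertainty diameter, the exploration probability and the statistical error are*
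$$D:=\max_{h,s,a,a'}\ \sup_{P\in\mathcal P_h(s,a),\,P'\in\mathcal P_h(s,a')}\|P-P'\|_\infty,$$
$$p_{\min}:=\min_{k,h,s}\Pr(s_{k,h}=s),\qquad \mathcal E:=A\sqrt{H^3S\iota/K}+\mathfrak e .$$

The first result is Theorem 12 of Ma et al. (2023).

**Theorem 3** *Let $D\ge0$ be arbitrary, and let every episode start from the law $\mu$. With probability at least $1-5\delta$, for both classes of adversaries,*
$$\max_j\sum_s\mu(s)\,\mathrm{Gap}^{(j)}_{\hat\pi}(s)\le 4DSH^2+\mathcal O(H\mathcal E).$$
*In particular, for any fixed initial state $s$, this bounds $\max_j\mathrm{Gap}^{(j)}_{\hat\pi}(s)$. If $D\le\epsilon/(SH^2)$ and $\mathfrak e=\mathcal O(\epsilon/H)$, the bound is $\mathcal O(\epsilon)$ after $K=\widetilde{\mathcal O}(SA^2H^5\epsilon^{-2})$ episodes.*

The second result is their Theorem 13, with $p_{\min}$ in place of $p_{\min}-DH$.

**Theorem 4** *Suppose that $p_{\min}>0$ and $D\le p_{\min}/H$. With probability at least $1-5\delta$, for adaptive adversaries,*
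$$\max_j\max_s\mathrm{Gap}^{(j)}_{\hat\pi}(s)=\mathcal O\big(H\mathcal E/p_{\min}\big).$$
*If $\mathfrak e=\mathcal O(\epsilon p_{\min}/H)$, the bound is $\mathcal O(\epsilon)$ after $K=\widetilde{\mathcal O}(SA^2H^5p_{\min}^{-2}\epsilon^{-2})$ episodes.*

These statements depart from the printed ones at three points. At each point we follow what the original proof uses.

1. Their Theorem 12 displays a maximum over $s$. Their proof bounds the gap at the initial state used in training, which may be any state.
2. Their proof uses (2), but quotes it for the step sizes $\sqrt{H\ln B/t}$. For those step sizes, Appendix E gives both theorems with an extra factor $\sqrt\iota$ in the first term of $\mathcal E$. The episode complexities are unchanged.
3. Their eq. (2) describes a static adversary. Their Lemmas 22 and 24 apply the robust Bellman equation with the worst case taken *after* the draw of $k'$, which is the equation for an adaptive adversary. Theorem 3 covers both classes.

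**Proposition 5** *The literal readings are false.*

1. *The bound of Theorem 3 can fail at a state from which training never starts.*
2. *With step sizes $\sqrt{H\ln B/t}$, the bound of Theorem 3 cannot hold with probability $1-\mathcal O(\delta)$ for all $\delta$.*
3. *For static adversaries, the gap can stay bounded away from zero as $\mathcal E\to0$, in a fixed game with $0<D<p_{\min}/H$.*

**Technical novelty of the proof.** Three changes account for the simplification.

- We show only that the algorithm's table nearly solves two Bellman equations. This removes the auxiliary pessimistic table and the inductions that order the tables and values (their Lemmas 20–22 and 24).
- One action-independent matrix $L_h$ controls both the robust operator and the law of the next state. Errors of either sign, for obedient and deviating players alike, therefore propagate along the training distribution.
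- The same matrix shows that visitation probabilities are at least $p_{\min}/e$ even *conditionally on earlier episodes*. This absorbs the uncertainty term one step at a time, and replaces the nested recursions and the Toeplitz system (their Lemmas 26 and 27).

## 4 Conclusion

We derived both convergence theorems for robust V-learning from a residual bound and a common minorant of the kernels. The proof shows that the diameter condition also removes the need to explore. It would be interesting to find an equally short analysis when only the individual sets $\mathcal P_h(s,a)$ are assumed small.

## Appendix A. Common Setup for Theorem 3 and Theorem 4

We fix a player $j$ and drop it from the notation.

**Two Bellman equations.** For a map $\psi$ from the player's actions to themselves, let $a^\psi$ be $a$ with $\psi$ applied to the player's coordinate. For tables $F=(F_{k,h})$ with $F_{k,H+1}=0$, define
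$$(T^\psi F)_{k,h}(s):=\mathbb E\big[r_h(s,a^\psi)+\sigma_{h,s,a^\psi}(F_{k',h+1})\big],$$
where $(k',a)$ is drawn by one step of Algorithm 2 from $(k,h,s)$. Put $T:=T^{\mathrm{id}}$ and $T^*F:=\max_\psi T^\psi F$, entrywise. Define $U$ and $W$ backward in $h$ by $U=TU$ and $W=T^*W$, and let
$$x:=|U-V|+|W-V|,\qquad\text{so that}\quad 0\le x_{k,h}\le2(H+1-h). \tag{3}$$
Each $x_{k,h}$ is determined by the first $k-1$ episodes.

By backward induction, obeying $\hat\pi$ from $(k,h,s)$ earns at least $U_{k,h}(s)$ against every adversary. Given the past and $k$, a modification acts as a random map $\psi$ independent of $(k',a)$. An adaptive adversary sees $k'$ and can come arbitrarily close to the infimum $\sigma_{h,s,a^\psi}(W_{k',h+1})$. The same induction therefore bounds the robust value of any modification by $W_{k,h}(s)$. Hence, for adaptive adversaries,
$$\mathrm{Gap}_{\hat\pi}(s)\le\frac1K\sum_k(W_{k,1}-U_{k,1})(s)\le\frac1K\sum_kx_{k,1}(s). \tag{4}$$

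**A common minorant.** Let $L_h(s,s'):=\min_a\inf_{P\in\mathcal P_h(s,a)}P(s')$. By the definition of $D$,
$$L_h(s,\cdot)\le P\le L_h(s,\cdot)+D\qquad\text{for all }a\text{ and all }P\in\mathcal P_h(s,a). \tag{5}$$
Two infima differ by at most the supremum of the differences. So, for every $a$,
$$|\sigma_{h,s,a}(f)-\sigma_{h,s,a}(g)|\le(L_h|f-g|)(s)+D\|f-g\|_1. \tag{6}$$
Let the row vector $\mu_{k,h}$ be the law of $s_{k,h}$ given the first $k-1$ episodes. Averaging (5) gives
$$\mu_{k,h}L_h\le\mu_{k,h+1}\le\mu_{k,h}L_h+D. \tag{7}$$

**The recursion.** Put
$$R_h:=\frac1K\sum_k\langle\mu_{k,h},x_{k,h}\rangle,\qquad Z_h:=\frac1K\sum_k\|x_{k,h}\|_1, \tag{8}$$
so that $R_{H+1}=Z_{H+1}=0$. Lemma 7 below shows that, with probability at least $1-5\delta$, for all players and all $h\le H$,
$$R_h\le\mathcal O(\mathcal E)+\Big(1+\frac1H\Big)\big(R_{h+1}+DZ_{h+1}\big). \tag{9}$$
The two theorems come from two bounds on $Z_{h+1}$.

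## Appendix B. Proof of Theorem 3

By (3), $Z_{h+1}\le2S(H-h)$. Since $(1+1/H)^H\le e$, iterating (9) gives
$$R_1\le\mathcal O(H\mathcal E)+eDSH^2 .$$
As $\mu_{k,1}=\mu$, eq. (4) proves the claim for adaptive adversaries.

For static adversaries we use the usual simulation argument (Kearns and Singh, 2002). Two members of $\mathcal P_h(s,a)$ are within $SD/2$ in total variation. Runs of one policy against two adversaries can thus be coupled to agree with probability at least $1-HSD/2$. So the static value of any policy exceeds its adaptive value by an amount in $[0,DSH^2/2]$. The claim follows because $e+1/2<4$. ∎

## Appendix C. Proof of Theorem 4

Let $\bar\mu_{k,h}:=\mathbb E\mu_{k,h}$, whose entries are at least $p_{\min}\ge HD$. Taking expectations in the right half of (7) gives, for $h<H$,
$$\bar\mu_{k,h}L_h\ge\bar\mu_{k,h+1}-D\ge(1-1/H)\,\bar\mu_{k,h+1}.$$
The initial state is independent of the past, so $\mu_{k,1}=\bar\mu_{k,1}$. Induction with the left half of (7) now yields, for $h\le H$,
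$$\mu_{k,h}\ge(1-1/H)^{h-1}\bar\mu_{k,h}\ge p_{\min}/e .$$
Hence $Z_h\le eR_h/p_{\min}$, and (9) becomes
$$R_h\le\mathcal O(\mathcal E)+(1+1/H)(1+e/H)R_{h+1}.$$
The $H$-th power of this coefficient is at most $e^{1+e}$, so $R_1=\mathcal O(H\mathcal E)$. By (4), every state satisfies $\mathrm{Gap}_{\hat\pi}(s)\le Z_1\le eR_1/p_{\min}$. ∎

## Appendix D. Supporting Lemmas

For a triple $(k,h,s)$, let $t$ and $k_1,\dots,k_t$ be as in Algorithm 2. Put $\rho_t:=C\big(A\sqrt{H^3\iota/(t+1)}+\mathfrak e\big)$, where $C$ is a large absolute constant. In particular, $\rho_0\ge2H$.

**Lemma 6** *With probability at least $1-4\delta$, for all players and at all $(k,h,s)$,*
$$|V-TV|+|V-T^*V|\le\rho_t .$$

**Proof** The case $t=0$ is trivial. Fix $(h,s)$ and $t\ge1$. Let $Y_i\in[0,H]$, $\theta_i$ and $\ell_i$ belong to the $i$-th visit to $(h,s)$, adding dummy rounds if there are fewer than $t$ visits. Put
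$$G^\psi:=H\sum_{i\le t}\alpha_t^i\sum_b\theta_i(b)\big(1-\ell_i(\psi(b))\big).$$
At every $(k,h,s)$ with $t$ earlier visits,
$$\Big|\widetilde V-\sum_i\alpha_t^iY_i\Big|\overset{(i)}\le2cA\sqrt{H^3\iota/t}+\mathfrak e,\qquad \Big|\sum_i\alpha_t^iY_i-G^{\mathrm{id}}\Big|\overset{(ii)}\le2\sqrt{H^3\iota/t},$$
$$0\le\max_\psi G^\psi-G^{\mathrm{id}}\overset{(iii)}=\mathcal O\big(A\sqrt{H^3\iota/t}\big),\qquad \max_\psi|G^\psi-T^\psi V|\overset{(iv)}\le\mathfrak e .$$
Here (i) uses the unrolled update $\widetilde V=\sum_i\alpha_t^i(Y_i+\beta_i)$ and (1). Step (ii) is Azuma's inequality with $\sum_i(\alpha_t^i)^2\le2H/t$, and fails with probability at most $2e^{-\iota}$. Step (iii) is (2). Step (iv) holds because the players randomize independently and $|\widehat\sigma-\sigma|\le\mathfrak e$.

Together these give the claim with $\widetilde V$ in place of the leading $V$ in each term. Truncation at $H+1-h$ cannot increase either distance, since $TV$ and $T^*V$ are at most $H+1-h$. A union bound over the $mHSK$ choices of $(j,h,s,t)$ completes the proof. ∎

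**Lemma 7** *With probability at least $1-5\delta$, eq. (9) holds for all players and all $h\le H$.*

**Proof** Work on the event of Lemma 6 and fix $h$. Put
$$y_k:=(L_hx_{k,h+1})(s_{k,h})+D\|x_{k,h+1}\|_1 .$$
Since $U=TU$ and $W=T^*W$, we have $x\le\rho_t+|TU-TV|+|T^*W-T^*V|$. The bound (6) does not depend on the action, so it survives the maximum over $\psi$. At $s=s_{k,h}$, where $s_{k_i,h}=s$, this gives
$$x_{k,h}(s_{k,h})\le\rho_t+\sum_{i\le t}\alpha_t^i\,y_{k_i}.$$
For $t=0$, this inequality holds because $\rho_0\ge2H$.

Now sum over $k$. If $(h,s)$ is visited $N_s$ times in all, the terms $(t+1)^{-1/2}$ add up to at most $\sum_s2\sqrt{N_s}\le2\sqrt{SK}$. By (1), each $y_k$ receives total weight at most $1+1/H$. With $f_k:=x_{k,h}-(1+1/H)L_hx_{k,h+1}$, we obtain
$$\frac1K\sum_kf_k(s_{k,h})\le\mathcal O(\mathcal E)+\Big(1+\frac1H\Big)DZ_{h+1}.$$

The function $f_k$ is determined before episode $k$, and $|f_k|\le4H$. By Azuma's inequality, replacing $f_k(s_{k,h})$ with $\langle\mu_{k,h},f_k\rangle$ raises the left side by at most $\mathcal O(H\sqrt{\iota/K})=\mathcal O(\mathcal E)$. Over all $(j,h)$, this fails with probability at most $mHe^{-\iota}\le\delta$. Finally, (7) gives
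$$\frac1K\sum_k\langle\mu_{k,h},f_k\rangle\ge R_h-\Big(1+\frac1H\Big)R_{h+1},$$
and (9) follows. ∎

## Appendix E. The Bandit Routine in Algorithm 1

Let $B\ge2$, since one arm has no regret. Put $\gamma_i:=\sqrt{H\lambda/i}$ for some $\lambda>0$. Put $w_i:=\binom{H+i-1}{H}$, so that $\alpha_t^i=w_i/\sum_{l\le t}w_l$. Starting from uniform $\theta_1$ and $q_1(\cdot|b)$, the routine sets
$$z_i(b):=\frac{\tilde\ell_i\mathbf 1\{b_i=b\}}{\theta_i(b)+\gamma_i},\qquad q_{i+1}(\cdot|b)\propto\exp\Big(-\frac{\gamma_i}{w_i}\sum_{l\le i}w_l\theta_l(b)z_l\Big),$$
and solves $\theta_{i+1}=\sum_b\theta_{i+1}(b)q_{i+1}(\cdot|b)$.

**Lemma 8** *For each $t$ and each $\zeta\ge\ln B$, with probability at least $1-2B^2e^{-\zeta}$,*
$$\mathrm{Reg}_t=\mathcal O\Big(B\sqrt{H/t}\,\big(\sqrt\lambda+\zeta/\sqrt\lambda\big)\Big).$$

Taking $\lambda=\zeta=\iota$ gives (2). Taking $\lambda=\ln B$ and $\zeta=\iota$ gives (2) with an extra factor $\sqrt\iota$.

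**Proof** Since $\mathrm{Reg}_t\le1$, we may assume $t\ge H$ and $\gamma_t\le1$. Write $u_i:=\alpha_t^i$ and $M:=2H/(t\gamma_t)$, so that $u_i\le M\gamma_i$. Let $\nu_1:=\gamma_1/u_1$ and $\nu_i:=\gamma_{i-1}/u_{i-1}$ for $i\ge2$. These rates are nonincreasing, and $\nu_t\ge1/M$.

Put $\omega_i:=\gamma_iu_i+\nu_iu_i^2/2$. We have $w_i^2\le2w_{i-1}w_{i+1}$ for $i\ge2$, and $\sum_{l\le t+1}w_l\le3\sum_{l\le t}w_l$. Hence $\omega_i=\mathcal O(\gamma_{i+1}\alpha_{t+1}^{i+1})$, and (1) gives
$$\sum_i\omega_i=\mathcal O(\gamma_t),\qquad\omega_i=\mathcal O(M\gamma_i).$$

We use the standard exponential-weights inequality (see Neu, 2015, proof of Theorem 1). For vectors $f_i\ge0$, nonincreasing rates $\nu_i>0$ and $q_i\propto\exp(-\nu_i\sum_{l<i}f_l)$, every arm $b'$ satisfies
$$\sum_{i\le t}\big(\langle q_i,f_i\rangle-f_i(b')\big)\le\frac{\ln B}{\nu_t}+\frac12\sum_{i\le t}\nu_i\langle q_i,f_i^2\rangle .$$
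Apply it to $f_i=u_i\theta_i(b)z_i$ and $b'=\psi(b)$, and sum over $b$. Use the equation defining $\theta_i$, together with $\langle\theta_i,z_i\rangle=\tilde\ell_i-\gamma_i\|z_i\|_1$ and $\langle\theta_i,z_i^2\rangle\le\|z_i\|_1$. This gives
$$\sum_iu_i\tilde\ell_i\le\sum_b\sum_iu_i\theta_i(b)z_i(\psi(b))+\sum_{b'}\sum_i\omega_iz_i(b')+BM\ln B. \tag{10}$$

Next, let $\chi_i\in[0,M'\gamma_i]$ be predictable, with $M'$ a fixed number, and fix $b'$. With probability at least $1-e^{-\zeta}$,
$$\sum_i\chi_iz_i(b')\le\sum_i\chi_i\ell_i(b')+M'\zeta. \tag{11}$$
This is Neu's argument. With $v:=\chi_i\tilde\ell_i\mathbf 1\{b_i=b'\}/(M'\theta_i(b'))$, we have $\chi_iz_i(b')/M'\le v/(1+v)\le\ln(1+v)$. The conditional mean of $v$ is $\chi_i\ell_i(b')/M'$. So $\exp\big(\sum_i\chi_i(z_i(b')-\ell_i(b'))/M'\big)$ has mean at most one, and Markov's inequality gives (11).

Apply (11) with $\chi_i=u_i\theta_i(b)$ for all pairs $(b,b')$, and with $\chi_i=\omega_i$ for all $b'$. By Azuma's inequality, also $\sum_iu_i\langle\theta_i,\ell_i\rangle\le\sum_iu_i\tilde\ell_i+2\sqrt{H\zeta/t}$ with probability at least $1-e^{-\zeta}$. On these $B^2+B+1\le2B^2$ events, (10) yields $\mathrm{Reg}_t=\mathcal O(B(\gamma_t+M\zeta))$, as claimed. ∎

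## Appendix F. Proof of Proposition 5

**Item 1.** Take $m=H=1$, $D=\mathfrak e=0$, two states, and two actions with rewards $0$ and $1$. Always start training in the first state. At the second state $\hat\pi$ is uniform, so the gap is $1/2$ for every $K$.

**Item 2.** Take $H=S=1$, $m=2$ and $\mathfrak e=0$. Player 2 has four actions and constant reward $1$, so it always plays uniformly. Using its action as a die, give player 1 two arms with Bernoulli rewards. Their means are $(1/2,1/4)$ in a game $\mathcal G$ and $(1/2,3/4)$ in a game $\mathcal G'$. No bonus enters a loss, so the play does not depend on $\delta$.

In $\mathcal G$, apply Lemma 8 with $\zeta=2\ln K$ and sum over dyadic blocks. With probability tending to one, $\sum_{i\le K}\theta_i(2)=\mathcal O(\sqrt K\ln K)$. So for large $K$, with probability at least $1/2$, arm 2 is pulled at most $K^{2/3}$ times and $\hat\pi$ gives arm 1 probability at least $1/2$.

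This event depends only on player 1's observations, and each pull of arm 2 contributes a likelihood ratio of at least $1/3$. In $\mathcal G'$ it therefore has probability at least $\frac12\,3^{-K^{2/3}}$, and on it the gap is at least $1/8$. For $\delta=4^{-K^{2/3}}$, this probability is not $\mathcal O(\delta)$, while $\mathcal E=\mathcal O(K^{-1/6})$.

**Item 3.** Take $H=3$ and states $\{0,1\}$. Players 1 and 2 choose $a,b\in\{0,1\}$ respectively. Let $d=1/20$. The reward pairs at the three steps are
$$(da/2,\ b),\qquad(\mathbf 1\{b=s\},\ 0),\qquad(0,0).$$
Every uncertainty set contains only the uniform law, except that $a=1$ at step 1 allows all $P$ with $|P(1)-1/2|\le d$. All training states are drawn uniformly. Thus $p_{\min}=1/2$ and $D=1/10<p_{\min}/H$.

Fix $\delta$, use the original bonus and either bandit tuning, and put $\mathfrak e=K^{-1/8}$. Let $\tau\in(0,1)$ be the median of $\xi_0(\xi_1\xi_2)^{1/4}$, where the $\xi_i$ are independent and uniform on $[0,1]$. After $t\ge1$ visits, $V_3(0)=\min\{1,v_t\}$, where $v_t:=\sum_i\alpha_t^i\beta_i$ is strictly decreasing. Let $n:=\lfloor\tau K/2\rfloor$, so that $v_n<1$ for large $K$. Let the estimator be exact except at step 2, where
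$$\widehat\sigma(f)-\sigma(f)=\begin{cases}\mathfrak e^2(1-b)&\text{if }f(0)>v_n,\\ \mathfrak e\,b&\text{otherwise.}\end{cases}$$

The following statements hold with probability tending to one as $K\to\infty$. Each visit count before episode $k$ is $k/2+o(K)$, uniformly in $k$. The estimator therefore switches cases once, at an episode $k^*=(\tau+o(1))K$. By Lemma 8 with $\zeta=2\ln K$, every routine has $\mathrm{Reg}_t=o(\mathfrak e^2)$ for $t$ of order $K$.

Call an action *rare* in a range of episodes if its probabilities at the visits in that range sum to $o(K)$. Since $\alpha_t^i\propto i(i+1)(i+2)$, a weighted average of numbers in $[0,1]$ is $o(1)$ exactly when their plain average is. The regret bound then gives three facts.

- At step 1, $b=0$ is rare, because it always loses $1$.
- At step 2, $b=1$ is rare before $k^*$, where it loses $\mathfrak e^2$. Also $b=0$ is rare from $k^*$ on. Indeed, swapping it for $1$ gains $\mathfrak e$ there, and has weighted cost at most $\mathfrak e^2$ earlier.
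- At step 1, $a=1$ is rare before $k^*$. To see this, fix $\eta>0$. By the previous fact and Azuma's inequality, $V^{(1)}_{k,2}(0)-V^{(1)}_{k,2}(1)=1+o(1)$ uniformly for $\eta K\le k<k^*$, as the bonuses and step-3 values contribute $o(1)$. In this range $a=1$ loses $d/2+o(1)$. Earlier episodes have weight $\mathcal O(\eta)$, and $\eta$ is arbitrary.

Let $\kappa_1,\kappa_2$ be the indices whose policies $\hat\pi$ uses at steps 1 and 2. For each fixed pair of states, $\kappa_2/K$ converges in law to $\xi_0(\xi_1\xi_2)^{1/4}$. An $i$-th visit is selected with probability at most $4/i$, so rare actions are recommended with probability $o(1)$. By the choice of $\tau$, the action $b$ at step 2 is therefore asymptotically a fair coin for each fixed $s_2$. Also $\Pr(\kappa_1<k^*)\ge\tau-o(1)$.

Against the uniform kernel, an obedient player 1 thus earns at most $(1-\tau)d/2+1/2+o(1)$. Suppose instead that it always plays $a=1$ at step 1. The first joint action is then $(1,1)$ with probability $1-o(1)$. Uniformly over static adversaries, $s_2$ can be coupled to agree, with probability $1-o(1)$, with a state independent of $\kappa_1$. The player therefore earns at least $d/2+1/2-o(1)$. The static gap is at least $\tau d/2-o(1)$, although $\mathcal E\to0$. ∎
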